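\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\gS}{\nabla_{\mathbb{S}}}

\title[A short proof of the coercivity criterion]{Tracking Dirichlet data for star-shaped Bernoulli problems: a short proof of the coercivity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gong and Liu introduced an objective functional that tracks Dirichlet data for the exterior Bernoulli free boundary problem. For smooth data and star-shaped $C^{3,\alpha}$ boundaries, they proved that its shape Hessian at a solution is $H^1$-coercive if a certain curvature coefficient is nonnegative. We give a short proof of this theorem in which no shape derivative is computed. We subtract the state on a perturbed domain from an extension of the exact solution, and we estimate the difference by Taylor's formula and Rellich's identity. Under the same assumptions, this shows that the functional grows quadratically in the $H^1$ norm throughout a $C^1$ neighborhood of the solution. Coercivity of the Hessian follows at once. We also observe that the functional is identical to the Neumann tracking functional of Eppler and Harbrecht.
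\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$, $n\ge2$, be an annular domain with a prescribed inner boundary $\Sigma$ and an unknown outer boundary $\Gamma$. For smooth data $f\ge0$, $g>0$ and $h>0$, the exterior Bernoulli problem asks for a position of $\Gamma$ at which the system
\begin{equation*}
(\mathbf{P})\quad
\begin{cases}
-\Delta u=f & \text{in }\Omega,\\
-\dn u=g,\ \ u=0 & \text{on }\Gamma,\\
u=h & \text{on }\Sigma
\end{cases}
\end{equation*}
is solvable. Here $\bn$ is the outer unit normal. Throughout, a solution $\Omega^*$ with free boundary $\Gamma^*$ is taken as given.

Shape optimization methods impose one of the two conditions on $\Gamma$ and minimize the defect in the other. Eppler and Harbrecht \cite{EH1} studied the Neumann defect
\begin{equation}\label{J1}
J_1(\Omega)=\frac12\int_\Gamma (g+\dn v)^2\,d\sigma,
\qquad\text{where}\qquad
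\begin{cases}
-\Delta v=f & \text{in }\Omega,\\
v=0 & \text{on }\Gamma,\\
v=h & \text{on }\Sigma.
\end{cases}
\end{equation}
They computed its gradient and Hessian on star-shaped domains, and derived a sufficient condition for the Hessian at $\Omega^*$ to be $H^1$-coercive. In \cite{EH2} they showed that minimizing the Dirichlet defect in $L^2(\Gamma)$ is ill-posed. This led Gong and Liu \cite{GL} to measure the Dirichlet defect in a stronger norm, through
\begin{equation}\label{J}
J(\Omega)=\frac12\int_\Gamma(\dn w)^2\,d\sigma,
\end{equation}
where
\begin{equation}\label{state}
\begin{cases}
-\Delta u=f & \text{in }\Omega,\\
-\dn u=g & \text{on }\Gamma,\\
u=h & \text{on }\Sigma
\end{cases}
\qquad\text{and}\qquad
\begin{cases}
-\Delta w=0 & \text{in }\Omega,\\
w=u & \text{on }\Gamma,\\
w=0 & \text{on }\Sigma.
\end{cases}
\end{equation}
Let $\mathcal H=\operatorname{div}_\Gamma\bn$ be the sum of the principal curvatures of $\Gamma^*$, and put
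\begin{equation}\label{A}
A=\mathcal H+\frac{\dn g-f}{g}\qquad\text{on }\Gamma^*.
\end{equation}
The main theorem of Gong and Liu \cite[Theorem 3.19]{GL} states that, for star-shaped $C^{3,\alpha}$ boundaries, the condition $A\ge0$ implies
\begin{equation}\label{goal}
d^2J(\Omega^*)[dr,dr]\gtrsim\|dr\|_{H^1(\Gamma^*)}^2
\end{equation}
for all radial perturbations $dr$ of class $C^{3,\alpha}$.

Their proof follows the scheme of \cite{EH1,EH2}. The shape derivatives of $u$ and $w$ and an adjoint state give the Euler derivative on an arbitrary domain, and a second differentiation gives the Hessian. At $\Omega^*$ the Hessian is rewritten with the Dirichlet-to-Neumann map, and it is then bounded below by the $H^{3/2}$ theory of the Robin problem. To conclude that $\Omega^*$ is a strict local minimizer, one uses in addition a continuity estimate for the Hessian, as in \cite{DP,EHS,DL}.

In this paper we argue in the opposite order. Under the assumptions of Gong and Liu, we prove directly that
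\begin{equation}\label{growthintro}
J(\Omega)\gtrsim\|r-r^*\|_{H^1}^2\qquad\text{if }\|r-r^*\|_{C^1}\text{ is small},
\end{equation}
where $r,r^*\in C^{3,\alpha}$ are the radial functions of $\Gamma$ and $\Gamma^*$. Taking $r=r^*+t\,dr$ and letting $t\to0$ gives \eqref{goal}. To prove \eqref{growthintro}, we extend the solution of $(\mathbf P)$ across $\Gamma^*$ to a function $U$ and consider $z=U-v$. This function is almost harmonic, its trace on $\Gamma$ is comparable to $r-r^*$, and $\dn z+Az$ equals $\dn w$ up to a quadratic error. Two integrations by parts then finish the proof. We need no adjoint state, no formula for a derivative of $J$ or of a state, and no fractional Sobolev space.

The ingredients have a history. It turns out that $J=J_1$ on every admissible domain (Lemma \ref{same}), which is not noted in \cite{GL}. Hence \eqref{goal} concerns the very Hessian whose coercivity was studied in \cite{EH1}, and that paper is the closest earlier work. We use no result of \cite{EH1} or \cite{GL}. The fact that a Robin condition with a curvature coefficient is insensitive, to first order, to motions of the free boundary is known from trial methods; see Garabedian \cite{Ga}, Tiihonen \cite{Ti}, and Flucher and Rumpf \cite{FR}. Lemma \ref{taylor} is a version of it. Lemma \ref{rellich} is a classical use of Rellich's identity \cite{Re}, in the manner of Payne and Weinberger \cite{PW} and Jerison and Kenig \cite{JK}; see \cite{LS} for Robin conditions. Both lemmas are proved in full below.

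Section 2 fixes the setting and checks that the Hessian exists. Section 3 proves \eqref{growthintro} and \eqref{goal}. Section 4, which the proof does not need, recovers the known formula for the Hessian at $\Omega^*$.

\section{Preliminaries}

We first describe the admissible domains, which are those of \cite{GL}, and then record two properties of $J$.

\subsection{Star-shaped domains}

Let $X=C^{3,\alpha}(\Sph)$ with $0<\alpha<1$, and fix a positive function $L\in X$. For $r\in X$ with $r>L$, set
\[
\Omega_r=\{s\hx:\ \hx\in\Sph,\ L(\hx)<s<r(\hx)\}.
\]
The boundary of $\Omega_r$ consists of $\Sigma=\{L(\hx)\hx\}$ and $\Gamma_r=\{r(\hx)\hx\}$. We assume that $\Omega^*=\Omega_{r^*}$ with $r^*\in X$, and we write $J(r)=J(\Omega_r)$. The data $f,g,h$ are sufficiently smooth functions on $\mathbb{R}^n$; the class $C^4$ is enough. In particular $A$ is continuous, hence bounded.

Normalizing the gradient of $|x|-r(x/|x|)$ shows that the outer normal of $\Gamma_r$ at $r(\hx)\hx$ is
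\begin{equation}\label{normal}
\bn=N(r,\gS r),\qquad\text{where}\quad N(s,p)=\frac{s\hx-p}{\sqrt{s^2+|p|^2}}\quad(s>0,\ p\perp\hx)
\end{equation}
and $\gS$ is the gradient on the sphere. On $\Sigma$ the outer normal is $-N(L,\gS L)$. Therefore
\begin{equation}\label{star}
x\cdot\bn=\frac{r^2}{\sqrt{r^2+|\gS r|^2}}>0\quad\text{on }\Gamma_r,\qquad x\cdot\bn<0\quad\text{on }\Sigma.
\end{equation}

We quote two textbook facts about a bounded $C^{3,\alpha}$ domain $\Omega$.
\begin{itemize}
\item[(S)] For $k=2,3$, the map $y\mapsto(\Delta y,y|_{\partial\Omega})$ is an isomorphism from $C^{k,\alpha}(\overline\Omega)$ onto $C^{k-2,\alpha}(\overline\Omega)\times C^{k,\alpha}(\partial\Omega)$ \cite[Theorems 6.14 and 6.19]{GT}.
\item[(E)] Every function in $C^{3,\alpha}(\overline\Omega)$ has a compactly supported extension in $C^{3,\alpha}(\mathbb{R}^n)$ \cite[Lemma 6.37]{GT}.
\end{itemize}
By (S), the solution $v$ in \eqref{J1} belongs to $C^{3,\alpha}(\overline{\Omega_r})$. By (S) and (E), the solution of $(\mathbf P)$ on $\Omega^*$ has an extension $U\in C^{3,\alpha}(\mathbb{R}^n)$, which we fix. Thus
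\begin{equation}\label{U}
\Delta U+f=0\ \text{ in }\overline{\Omega^*},\qquad U=h\ \text{ on }\Sigma,\qquad U=0,\ \ \nabla U=-g\bn\ \text{ on }\Gamma^*.
\end{equation}

\subsection{The objective functional}

\begin{Lemma}\label{same}
On every domain $\Omega_r$ we have $\dn w=-(g+\dn v)$ on $\Gamma_r$. Hence $J=J_1$, and $J(r^*)=0$.
\end{Lemma}

\begin{proof}
By \eqref{state}, the function $u-w$ solves the Dirichlet problem in \eqref{J1}. So $w=u-v$, and $\dn w=-g-\dn v$. For $r=r^*$ we have $v=U$, and this expression vanishes by \eqref{U}.
\end{proof}

As in \cite[Section 3.3]{GL}, the shape Hessian is defined by
\[
d^2J(\Omega^*)[dr_1,dr_2]=\frac{\partial^2}{\partial t_2\,\partial t_1}J(r^*+t_1dr_1+t_2dr_2)\Big|_{t_1=t_2=0},\qquad dr_1,dr_2\in X.
\]
The next lemma serves only to show that this derivative exists. Its proof is the usual transport to a fixed domain; compare \cite[Chapter 5]{HP}.

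\begin{Lemma}\label{smooth}
The functional $J$ is of class $C^2$ in a neighborhood of $r^*$ in $X$.
\end{Lemma}

\begin{proof}
The map
\[
T(x)=x+\frac{|x|-L(\hx)}{r^*(\hx)-L(\hx)}\,\bigl(r(\hx)-r^*(\hx)\bigr)\hx,\qquad \hx=\frac{x}{|x|},
\]
is a $C^{3,\alpha}$ diffeomorphism from $\overline{\Omega^*}$ onto $\overline{\Omega_r}$. It fixes $\Sigma$ and is affine in $r$. Hence $\gamma=\det DT$ and $B=(DT)^{-\top}$ are smooth functions of $r$ with values in $C^{1,\alpha}(\overline{\Omega^*})$. Since $f,g\in C^4$, the compositions $f\circ T$ and $g\circ T$ are $C^2$ functions of $r$ with values in $C^1(\overline{\Omega^*})$.

The function $\tilde v=v\circ T$ solves
\[
-\operatorname{div}(\gamma B^\top B\nabla\tilde v)=\gamma\,f\circ T\ \text{ in }\Omega^*,\qquad \tilde v=0\ \text{ on }\Gamma^*,\qquad \tilde v=h\ \text{ on }\Sigma.
\]
The operator of this problem depends smoothly on $r$, and at $r=r^*$ it is invertible by (S) with $k=2$. Inversion of operators is smooth, so $r\mapsto\tilde v\in C^{2,\alpha}(\overline{\Omega^*})$ is $C^2$ near $r^*$. The claim follows because, by Lemma \ref{same} and a change of variables,
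\[
J(r)=\frac12\int_{\Gamma^*}\Bigl(g\circ T+B\nabla\tilde v\cdot\frac{B\bn}{|B\bn|}\Bigr)^2\gamma\,|B\bn|\,d\sigma.\qedhere
\]
\end{proof}

\section{Coercivity}

Fix $0<\delta_0<\min(r^*-L)$. In this section $r\in X$, and
\[
\rho=r-r^*,\qquad \|\rho\|_{C^1}:=\max_{\Sph}\bigl(|\rho|+|\gS\rho|\bigr)\le\delta_0,\qquad \Omega=\Omega_r,\qquad\Gamma=\Gamma_r.
\]
The constants in $\lesssim$ and $O(\cdot)$ do not depend on $r$. We identify functions on $\Gamma$, $\Gamma^*$ and $\Sph$ by radial projection; in particular, $A=A(\hx)$ is defined on $\Gamma$. These projections are uniformly bi-Lipschitz. So the $L^2$ norms on the three surfaces are uniformly equivalent, and so are the $H^1$ norms.

\subsection{Two lemmas}

The first lemma says that $U$ satisfies the Robin condition $\dn U+AU=-g$ on all nearby surfaces, up to a quadratic error.

\begin{Lemma}\label{taylor}
On $\Gamma$ we have $|g+\dn U+AU|\lesssim\rho^2+|\gS\rho|^2$.
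\end{Lemma}

\begin{proof}
Differentiating $\nabla U=-g\bn$ along a unit tangent vector $\tau$ of $\Gamma^*$ gives
\[
\nabla^2U\,\tau=-(\nabla g\cdot\tau)\,\bn-g\,\partial_\tau\bn .
\]
The scalar product with $\bn$ shows that $\nabla^2U\,\bn+\nabla g$ is normal to $\Gamma^*$. The scalar product with $\tau$, summed over an orthonormal tangent basis, gives $\Delta U-\nabla^2U\,\bn\cdot\bn=-g\mathcal H$. Since $\Delta U=-f$, we conclude that
\begin{equation}\label{key}
\nabla^2U\,\bn+\nabla g=(g\mathcal H-f+\dn g)\,\bn=-A\nabla U\qquad\text{on }\Gamma^*.
\end{equation}

Now fix $\hx$. By \eqref{normal}, the quantity to be estimated is $G(r,\gS r)$, where
\[
G(s,p)=g(s\hx)+\nabla U(s\hx)\cdot N(s,p)+A(\hx)\,U(s\hx).
\]
At the point $(r^*,\gS r^*)$ we have $G=0$ by \eqref{U}. At that point the derivatives of the unit vector $N$ are orthogonal to $N$, hence to $\nabla U=-gN$. Therefore $\nabla_pG=0$ there, and by \eqref{key} also
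\[
\partial_sG=\hx\cdot\bigl(\nabla g+\nabla^2U\,N+A\nabla U\bigr)=0.
\]
Since $U\in C^3$, the second derivatives of $G$ are bounded, uniformly in $\hx$, on bounded subsets of $\{s\ge\min L\}$. Taylor's formula gives the claim.
\end{proof}

The second lemma is the only place where the sign of $A$ matters.

\begin{Lemma}\label{rellich}
Assume that $A\ge0$. Then every $z\in C^2(\overline\Omega)$ with $z=0$ on $\Sigma$ satisfies
\[
\|z\|_{H^1(\Gamma)}\lesssim K:=\|\dn z+Az\|_{L^2(\Gamma)}+\|\Delta z\|_{L^2(\Omega)}.
\]
\end{Lemma}

\begin{proof}
Integrating along rays from $\Sigma$, we have $z(s\hx)^2\lesssim\int_{L(\hx)}^{r(\hx)}|\nabla z(t\hx)|^2\,t^{n-1}dt$ for $s\hx\in\overline\Omega$. Hence
\[
\|z\|_{L^2(\Gamma)}+\|z\|_{L^2(\Omega)}\lesssim\|\nabla z\|_{L^2(\Omega)}.
\]
Together with Green's formula and $A\ge0$, this gives
\[
\|\nabla z\|_{L^2(\Omega)}^2\le\int_\Gamma z\,(\dn z+Az)\,d\sigma-\int_\Omega z\,\Delta z\,dx\lesssim K\,\|\nabla z\|_{L^2(\Omega)}.
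\]
Since $A$ is bounded, we obtain in turn
\begin{equation}\label{energy}
\|\nabla z\|_{L^2(\Omega)}\lesssim K,\qquad \|z\|_{L^2(\Gamma)}\lesssim K,\qquad \|\dn z\|_{L^2(\Gamma)}\lesssim K.
\end{equation}

It remains to bound the full gradient on $\Gamma$. Rellich's vector field $F=|\nabla z|^2x-2(x\cdot\nabla z)\nabla z$ has divergence
\[
\operatorname{div}F=(n-2)|\nabla z|^2-2(x\cdot\nabla z)\,\Delta z.
\]
On $\Sigma$ the gradient of $z$ is normal, so $F\cdot\bn=-(x\cdot\bn)|\nabla z|^2\ge0$ there by \eqref{star}. The divergence theorem and \eqref{energy} now yield
\[
\int_\Gamma(x\cdot\bn)|\nabla z|^2d\sigma\le2\int_\Gamma(x\cdot\nabla z)\,\dn z\,d\sigma+\int_\Omega\operatorname{div}F\,dx\lesssim K\,\|\nabla z\|_{L^2(\Gamma)}+K^2.
\]
By \eqref{star} we have $x\cdot\bn\gtrsim1$ on $\Gamma$. Thus $\|\nabla z\|_{L^2(\Gamma)}\lesssim K$.
\end{proof}

\subsection{Quadratic growth}

\begin{Theorem}\label{growth}
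In the setting of Section 2, assume that $A\ge0$ on $\Gamma^*$. Then there are $c,\delta>0$ such that
\[
J(r)\ge c\,\|r-r^*\|_{H^1(\Gamma^*)}^2\qquad\text{for all }r\in X\text{ with }\|r-r^*\|_{C^1}\le\delta.
\]
\end{Theorem}

\begin{proof}
Let $\|\rho\|_{C^1}\le\delta\le\delta_0$. The function $z=U-v\in C^2(\overline\Omega)$ vanishes on $\Sigma$ and equals $U$ on $\Gamma$. We estimate the three norms that appear in Lemma \ref{rellich}.

First, Lemmas \ref{same} and \ref{taylor} give
\begin{equation}\label{robin}
\dn z+Az=\dn w+(g+\dn U+AU)=\dn w+O\bigl(\rho^2+|\gS\rho|^2\bigr)\qquad\text{on }\Gamma.
\end{equation}
Hence $\|\dn z+Az\|_{L^2(\Gamma)}\lesssim J(r)^{1/2}+\delta\|\rho\|_{H^1}$.

Second, $\Delta z=\Delta U+f$ in $\Omega$. The right-hand side is a fixed $C^1$ function that vanishes on $\overline{\Omega^*}$. On the ray through $\hx$, therefore, $\Delta z$ vanishes outside a segment of length at most $|\rho(\hx)|$, and it is $O(|\rho(\hx)|)$ on that segment. Hence
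\[
\|\Delta z\|_{L^2(\Omega)}^2\lesssim\int_{\Sph}|\rho|^3\,d\sigma\lesssim\delta\,\|\rho\|_{H^1}^2.
\]

Third, since $U=0$ on $\Gamma^*$, the trace of $z$ on $\Gamma$ is $m\rho$, where
\[
m(\hx)=\int_0^1\hx\cdot\nabla U\bigl((r^*+t\rho)(\hx)\,\hx\bigr)\,dt.
\]
We have $|\gS m|\lesssim1$. Moreover, $m$ differs by $O(\delta)$ from the value of $-g\,\hx\cdot\bn$ on $\Gamma^*$, which is bounded away from zero. For small $\delta$ this gives $\|1/m\|_{C^1}\lesssim1$, and so $\|\rho\|_{H^1}\lesssim\|z\|_{H^1(\Gamma)}$.

Inserting the three estimates into Lemma \ref{rellich}, we find
\[
\|\rho\|_{H^1}\lesssim J(r)^{1/2}+(\delta+\delta^{1/2})\,\|\rho\|_{H^1},
\]
with a constant independent of $\delta$. For small $\delta$ the last term is absorbed into the left-hand side.
\end{proof}

\subsection{Shape Hessian}

The theorem of Gong and Liu is now immediate.

\begin{Theorem}\label{main}
In the setting of Section 2, assume that $A=\mathcal H+(\dn g-f)/g\ge0$ on $\Gamma^*$. Then, with the constant $c>0$ of Theorem \ref{growth},
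\[
d^2J(\Omega^*)[dr,dr]\ge2c\,\|dr\|_{H^1(\Gamma^*)}^2\qquad\text{for all }dr\in X.
\]
\end{Theorem}

\begin{proof}
By Lemmas \ref{same} and \ref{smooth}, the function $j(t)=J(r^*+t\,dr)\ge0$ is $C^2$ near $0$ and satisfies $j(0)=0$. Hence $j'(0)=0$ and
\begin{equation}\label{limit}
d^2J(\Omega^*)[dr,dr]=j''(0)=\lim_{t\to0}\frac{2j(t)}{t^2}.
\end{equation}
By Theorem \ref{growth}, $j(t)\ge c\,t^2\|dr\|_{H^1(\Gamma^*)}^2$ for small $t$.
\end{proof}

\begin{Remark}
If $f=0$, $g$ is a positive constant and $\Gamma^*$ bounds a convex set, then $A=\mathcal H\ge0$. Both theorems therefore apply to this case, which is the one singled out in \cite{EH1,GL}.
\end{Remark}

\section{Discussions}

In \cite{GL}, an objective functional is called well-posed if it is positive near $\Omega^*$, except at $\Omega^*$ itself. When $A\ge0$, Theorem \ref{growth} gives this property with no continuity estimate for the Hessian. It also requires the perturbation to be small only in $C^1$, rather than in $C^{3,\alpha}$.

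The proof of Theorem \ref{main} never evaluates the Hessian. Its value, found in \cite[Theorem 3.18]{GL}, can nevertheless be read off from \eqref{robin}. We state the formula on the diagonal; the bilinear form follows by polarization, since $J$ is $C^2$.

\begin{Proposition}
In the setting of Section 2, with no sign condition on $A$, let $dr\in X$. Let $\zeta$ be the harmonic function in $\Omega^*$ with $\zeta=0$ on $\Sigma$ and $\zeta=g\,(\hx\cdot\bn)\,dr$ on $\Gamma^*$. Then
\[
d^2J(\Omega^*)[dr,dr]=\int_{\Gamma^*}(\dn\zeta+A\zeta)^2\,d\sigma.
\]
\end{Proposition}

\begin{proof}
Let $T_t$, $v_t$, $w_t$ and $z_t=U-v_t$ correspond to $r=r^*+t\,dr$. By the proof of Lemma \ref{smooth}, the curve $t\mapsto z_t\circ T_t\in C^1(\overline{\Omega^*})$ is differentiable, and it vanishes at $t=0$. Let $y$ be its derivative there.

Then $z_t/t\to y$ locally uniformly in $\Omega^*$. Since $z_t$ is harmonic in $\Omega_r\cap\Omega^*$, the limit $y$ is harmonic. It vanishes on $\Sigma$. On $\Gamma^*$ we have $z_t\circ T_t=U\circ T_t$, so $y=(\hx\cdot\nabla U)\,dr=-\zeta$ there. Hence $y=-\zeta$ in $\Omega^*$.

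The sign of $A$ was not used in \eqref{robin} or \eqref{limit}. Dividing \eqref{robin} by $t$ shows that $t^{-1}(\dn w_t)\circ T_t\to-(\dn\zeta+A\zeta)$ uniformly on $\Gamma^*$. The formula now follows from \eqref{limit}.
\end{proof}

Finally, by Lemma \ref{same}, tracking Dirichlet data through \eqref{J} and tracking Neumann data through \eqref{J1} are the same optimization problem before discretization. In particular, $J$ can be evaluated by solving one boundary value problem instead of two.

\end{document}
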